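# Communication with Crystal-Free Radios When the Clock Varies Within the Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaviv, Özgür and Arbabian showed that a clock whose rate is unknown but constant costs pulse-position modulation very little. We determine how far this extends to clocks that vary smoothly during the frame. A fixed number $k\ge2$ of pulses is sent in $M$ bins, the first $m$ derivatives of the clock period are bounded on a time scale $\tau\ge2M$, and there is no other noise. We find the zero-error capacity to within a constant independent of $M$ and $\tau$. For $m\ge k-1$ it is $k\log\min\{M,\tau^{(k-1)/(k+1)}\}+O(1)$. Such a clock, varying on the scale of the frame, therefore costs the information of fewer than two pulses, while causal decoding loses that of $1+\frac12+\dots+\frac1k$ pulses. For $k\ge3$, $m\ge k-1$ and unbounded drift, the constant-clock capacity survives up to $o(1)$ bits if and only if $\tau/M^{(k+1)/(k-1)}\to\infty$.

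## I. Introduction

Radios for the Internet of Things become smaller and cheaper when the crystal is replaced by an on-chip oscillator. In return, the receiver no longer knows the transmitter's unit of time. This is a serious matter for pulse-position modulation (PPM), where the message is the location of $k$ pulses among $M$ bins.

Shaviv, Özgür and Arbabian [1], building on Yeung et al. [2], studied two extreme models of such a clock. Under *jitter*, the period varies arbitrarily within a fixed range, and $k$ pulses carry only $O(\log\log M)$ bits. Under *drift*, the period is unknown but constant during the frame. For drift they found the optimal code, which carries the message in ratios of pulse positions. Kovačević [3] showed that, for unbounded drift, this ratio code asymptotically contains a fraction $1/\zeta(k)$ of all signals. It therefore carries $k\log M-O(1)$ bits. He left nonlinear changes of time scale as an open problem.

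A physical oscillator lies between the two extremes, since it responds gradually to supply voltage and temperature. We ask how slow it must be for the conclusion of [1] to hold, and what can be sent when it is faster. Suppose that the period varies on a time scale $\tau\ge2M$, with $m$ derivatives under control. We treat every fixed $k\ge2$ and $m\ge1$. For $m\ge k-1$ the results are as follows.

- The capacity is $k\log\min\{M,\tau^{(k-1)/(k+1)}\}+O(1)$ (Theorem 1). When $\tau$ is of order $M$, the loss relative to a perfect clock is $\frac{2k}{k+1}\log M+O(1)$.
- For unbounded drift and $\tau/M^{(k+1)/(k-1)}\to\infty$, the ratio code stays zero-error after a vanishing fraction of its words is deleted. For $k\ge3$, this condition is also necessary for any code to have that asymptotic size (Theorem 2).
- When $\tau$ is of order $M$, a receiver that decides each pulse on arrival loses $(H_k+o(1))\log M$ bits, where $H_k=\sum_{i\le k}1/i$ (Theorem 3). The coefficient $H_k$ is unbounded in $k$, whereas $2k/(k+1)<2$.

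The converse in Theorem 1 is a sphere-packing bound. The difficulty is to attain it with integer pulse positions, because the spheres are many bins long in some directions and much thinner than a bin in others. We attach a lattice to each possible output and apply the nondivergence theorem of Kleinbock and Margulis [4]. The idea of using that theorem to cover a region by neighborhoods of rational points comes from work on rational points near manifolds, notably Beresnevich [5]. Theorem 2 also needs the equidistribution method of Ratner, Dani, Margulis and Shah [6]–[8]; Yang [9] gives general results of this type for curves.

## II. Channel Model

An input is an integer vector $\mathbf t=(t_1,\dots,t_k)$ with $0=t_0<t_1<\dots<t_k\le M$. Its *runs* are $x_i=t_i-t_{i-1}$. As in [1], the start of the frame is known. The receiver observes the arrival times
$$y_i=T\,F(t_i),\qquad i=1,\dots,k,$$
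where $T$ and $F$ are unknown to both parties.

*Clock drift:* The initial period $T$ lies in $[T_1,T_2]$, or in $[T_1,\infty)$. We write $\gamma=T_2/T_1$ and assume $1<\gamma\le\infty$.

*Variation within the frame:* The period at bin $u$ is $TF'(u)$. We call $F\in C^{m+1}[0,M]$ *admissible* if
$$F(0)=0,\qquad F'(0)=1,\qquad |F^{(j+1)}|\le\tau^{-j}\quad(1\le j\le m).\tag{1}$$
The *coherence time* $\tau$ is at least $2M$, so $\frac12\le F'\le\frac32$. For example, $F'(u)=e^{-u/\tau}$ and $F'(u)=1+\sin(u/\tau)$ are allowed for every $m$. The jitter-free channel of [1] is the case $\tau=\infty$.

Two inputs are *indistinguishable* if they can produce the same output. A zero-error code $\mathcal C$ contains no such pair, and the capacity $R^*$ is the largest value of $\log_2|\mathcal C|$. If $\mathbf t$ and $\mathbf s$ are indistinguishable, then $(F(t_i))_i$ and $(G(s_i))_i$ are proportional for some admissible $F,G$. For $\gamma=\infty$ the converse also holds.

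Let $\mathcal P$ be the set of inputs with $\gcd(\mathbf t)=1$. This is the ratio code, which is optimal for $\tau=\gamma=\infty$ [1, Theorem 1]. By [3], $|\mathcal P|\sim M^k/(k!\,\zeta(k))$.

Our results are expressed through
$$e_i=\min\{i-1,m\},\qquad E=\sum_{i=1}^ke_i .$$
For $m\ge k-1$ we have $E=\binom k2$ and $E/(k+E)=(k-1)/(k+1)$. Implied constants may depend on $k,m,\gamma$ and on auxiliary objects declared fixed, but never on $M$ or $\tau$.

## III. Optimal Codes

### A. Distinguishability and Lattices

Call a function $f$ on an interval $[0,\ell]$ *$\delta$-regular* if $f(0)=0$, $f'$ lies between two positive constants, and $f^{(j)}=O(\delta^{j-1})$ for $2\le j\le m+1$. The last condition says that $u\mapsto\delta f(u/\delta)$ has bounded derivatives. This rescaling commutes with composition and inversion. By the chain rule, compositions and inverses of $\delta$-regular functions are therefore $\delta$-regular.

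Let $N$ be a large parameter and put $\delta=N^{-k/E}$. We describe an output by its ratios $z_i=y_i/y_1$. Thus $z_0=0$, $z_1=1$, and $\mathbf z=(z_2,\dots,z_k)$ lies in
$$\mathcal Z=\{1<z_2<\dots<z_k\}.$$
Define $\omega_j(u)=\prod_{l=0}^{j-1}(u-z_l)$ and $\phi_j=\omega_j/\omega_j(z_j)$.

For $\mathbf t\in\mathbb Z^k$ with $t_1>0$, let $p$ be the polynomial of degree at most $k$ with $p(z_i)=t_i/t_1$ for $0\le i\le k$. Its Newton form
$$p(u)=u+\sum_{j=2}^k\sigma_j\,\delta^{e_j}\phi_j(u)\tag{2}$$
defines a vector $\sigma_{\mathbf z}(\mathbf t)=(\sigma_2,\dots,\sigma_k)$. It measures how much the clock must vary to turn $\mathbf t$ into $\mathbf z$.

Suppose that $\mathbf z$ lies in a fixed compact subset of $\mathcal Z$ and that $\sigma_{\mathbf z}(\mathbf t)=O(1)$. Then, for large $N$ and on any fixed interval, $p$ is $\delta$-regular and
$$p'=1+O(\delta),\qquad t_i=t_1\,(z_i+O(\delta)).\tag{3}$$
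In particular, the $t_i$ are increasing.

**Lemma 1.** Fix a compact $\Omega\subset\mathcal Z$ and $K\ge1$. The following hold for large $N$ and $\mathbf z\in\Omega$.

(a) Suppose $\eta=N/(\delta\tau)\le1$. If $\mathbf t,\mathbf s$ are indistinguishable, $t_1,s_1\le KN$ and $\|\sigma_{\mathbf z}(\mathbf t)\|_\infty\le K$, then $\sigma_{\mathbf z}(\mathbf s)-\sigma_{\mathbf z}(\mathbf t)=O(\eta)$.

(b) Suppose $N=M$ and $\tau\le KM/\delta$. There is a constant $\theta>0$ such that every input with $t_1\ge M/K$ and $\|\sigma_{\mathbf z}(\mathbf t)\|_\infty\le\theta$ can produce an output with ratios $\mathbf z$.

(c) For a fixed box $J=J_2\times\dots\times J_k$ and every input $\mathbf t$,
$$\operatorname{vol}\{\mathbf z\in\Omega:\sigma_{\mathbf z}(\mathbf t)\in J\}\le(1+O(\delta))\,N^{-k}\operatorname{vol}J .$$

*Proof.* (a) Let $(F(t_i))$ and $(G(s_i))$ be proportional. The functions $\hat F(u)=F(t_1u)/F(t_1)$ and $\hat G(u)=G(s_1u)/G(s_1)$ are $\eta\delta$-regular. So is $\psi=\hat G^{-1}\circ\hat F$ on $[0,t_k/t_1]$, an interval of bounded length by (3).

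The map $\psi$ sends $t_i/t_1$ to $s_i/s_1$. It fixes $0$ and $1$, so $\psi'=1$ somewhere. Hence $h(u)=\psi(u)-u$ satisfies $h^{(j)}=O(\eta\delta^{j-1})$ for $1\le j\le m+1$. By rescaling and the chain rule, $g=h\circ p$ satisfies the same bounds.

Since $g(z_i)=s_i/s_1-t_i/t_1$, Newton's formula gives
$$\delta^{e_j}\big(\sigma_j(\mathbf s)-\sigma_j(\mathbf t)\big)=\omega_j(z_j)\,g[z_0,\dots,z_j].$$
For $j\le m+1$, the divided difference on the right is $O(\eta\delta^{j-1})$ by the mean value theorem. For larger $j$, it is a bounded linear combination of divided differences of order $m+1$, because the nodes are uniformly separated. In both cases it is $O(\eta\delta^{e_j})$.

(b) Work on a fixed interval containing $[0,z_k]$ and $[0,2K]$. By (2), $p$ is $\theta^{1/m}\delta$-regular there, with constants independent of $\theta\le1$. So is $p^{-1}$, whose domain contains $[0,M/t_1]$. Put
$$F(u)=t_1\,p'(0)\,p^{-1}(u/t_1).$$
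Then $F(0)=0$, $F'(0)=1$ and $F(t_i)/F(t_1)=z_i$. Since $\delta/t_1\le K^2/\tau$, we have $F^{(j+1)}=O(\theta^{1/m}\tau^{-j})$ for $1\le j\le m$. Thus $F$ is admissible for small $\theta$.

(c) Let $p_{j-1}$ be the sum (2) stopped at index $j-1$. It depends only on $z_2,\dots,z_{j-1}$, and
$$\sigma_j\delta^{e_j}=t_j/t_1-p_{j-1}(z_j).$$
Fix values of $z_2,\dots,z_{j-1}$ that occur in the set. Then $p_{j-1}'=1+O(\delta)$, so the condition $\sigma_j\in J_j$ confines $z_j$ to an interval of length $(1+O(\delta))\delta^{e_j}|J_j|$. Apply Fubini's theorem and $\delta^E=N^{-k}$. ∎

We now account for the integrality of the inputs. Put
$$L(\mathbf z)=\big(\phi_j(z_i)\big)_{i,j=1}^k,\qquad W=N\operatorname{diag}(\delta^{e_1},\dots,\delta^{e_k}),\qquad A_{\mathbf z}=W^{-1}L(\mathbf z)^{-1}.$$
The matrix $L$ is lower triangular with unit diagonal, and $\det W=1$. Hence $\Lambda_{\mathbf z}=A_{\mathbf z}\mathbb Z^k$ is a lattice of covolume one. By (2),
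$$A_{\mathbf z}\mathbf t=\frac{t_1}{N}\big(1,\sigma_{\mathbf z}(\mathbf t)\big).\tag{4}$$
We will show that $\Lambda_{\mathbf z}$ behaves like a random lattice. The reason is the following expansion property.

**Lemma 2.** Let $V$ be a finite-dimensional representation of $SL_k(\mathbb R)$ with no nonzero fixed vector, and let $\Omega\subset\mathcal Z$ be compact with nonempty interior. Then
$$\inf_{\|v\|=1}\ \sup_{\mathbf z\in\Omega}\|A_{\mathbf z}v\|\to\infty\qquad(N\to\infty).$$

*Proof.* Write $W^{-1}=\operatorname{diag}(N^{\alpha_j})$. The vector $\alpha$ is nonzero, nondecreasing, and has sum zero. Decompose $V=V^+\oplus V^-$, where $V^+$ is the sum of the weight spaces with $\langle\chi,\alpha\rangle>0$ and $V^-$ is the sum of the others. The matrix $W^{-1}$ expands $V^+$ by a positive power of $N$. By compactness of the unit sphere, it suffices to show that
$$v\in L(\mathbf z)V^-\quad\text{for all }\mathbf z\in\Omega\tag{5}$$
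forces $v$ to be fixed.

The entries of $L$ are rational and invariant under scaling of the nodes. Hence (5) extends to all distinct real nodes $0=z_0,z_1,\dots,z_k$, in any order. Upper triangular matrices preserve $V^-$. The condition $v\in gV^-$ therefore depends only on the flag spanned by the successive columns of $g$, and it is a closed condition on that flag.

The $j$-th space in the flag of $L(\mathbf z)$ is spanned by $(z_i)_i,\dots,(z_i^j)_i$. Up to sign, its Plücker coordinates are
$$\prod_{i\in I}z_i\prod_{i<i'\in I}(z_i-z_{i'}),\qquad |I|=j.$$
For a permutation $\pi$, take $z_{\pi(i)}=\varepsilon^i$ and let $\varepsilon\to0$. The coordinate $I=\{\pi(1),\dots,\pi(j)\}$ dominates. So the flags converge to that of $\mathbf d_{\pi(1)},\dots,\mathbf d_{\pi(k)}$, where $\mathbf d_1,\dots,\mathbf d_k$ is the standard basis.

It follows that every weight $\chi$ occurring in $v$ satisfies $\langle\chi,\pi\alpha\rangle\le0$ for all $\pi$. These numbers sum to zero, so they all vanish. The vectors $\pi\alpha$ span the vectors of sum zero, so $\chi=0$. Thus the Lie algebra $\mathfrak h$ annihilating $v$ contains every traceless diagonal matrix.

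Next identify $\mathbb R^k$ with $\mathbb R^{k+1}$ modulo constant vectors, so that the extra basis vector becomes $\mathbf d_0=-(1,\dots,1)$. The $j$-th space of the flag consists of the values at $z_0,\dots,z_k$ of all polynomials of degree at most $j$. This description is unchanged by translating the nodes. The family of flags is therefore invariant under all permutations of $\mathbf d_0,\dots,\mathbf d_k$.

The preceding argument now applies to the basis omitting $\mathbf d_j$, for any $j\ge1$. The traceless map $\mathbf b\mapsto b_j(1,\dots,1)-\mathbf b/k$ is diagonal in that basis, so it belongs to $\mathfrak h$. Its $(i,j)$ entry is nonzero for every $i\ne j$. A subalgebra containing all traceless diagonal matrices contains each off-diagonal component of each of its elements. Hence $\mathfrak h=\mathfrak{sl}_k$, and $v$ is fixed. ∎

Let $\mu$ be the invariant probability measure on lattices of covolume one, and let $\lambda_1$ denote the length of a shortest nonzero vector. We use three published facts. In the first two, $\mathbf q$ is uniform on a ball $B\subset\mathbb R^{k-1}$, and $\Theta,\Theta_n$ are polynomial maps of bounded degree into $SL_k(\mathbb R)$.

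**(F1)** *Nondivergence* [4, Theorem 5.2]; see [10] for its hypothesis on polynomials. Suppose $\sup_B\|\Theta(\mathbf q)v\|\ge1$ for all nonzero $v\in\bigwedge^r\mathbb Z^k$ and $1\le r<k$. Then $\Pr\{\lambda_1(\Theta(\mathbf q)\mathbb Z^k)<\kappa\}\le C\kappa^\beta$, where $C,\beta>0$ depend only on $k$ and the degree.

**(F2)** *Ratner's theorem with linearization* [6], [7], [8, Section 3 and Theorem 4.1]. Suppose the law of $\Theta_n(\mathbf q)\mathbb Z^k$ converges to a probability measure other than $\mu$ that is invariant under a nontrivial unipotent one-parameter subgroup. Then an exterior power of the adjoint representation contains a vector $v^*$, not fixed by $SL_k(\mathbb R)$, whose $SL_k(\mathbb Z)$-orbit is closed and discrete. This orbit contains vectors $v_n$ with $\sup_n\sup_B\|\Theta_n(\mathbf q)v_n\|<\infty$.

**(F3)** *Siegel's formula* [11]. Under $\mu$, the mean number of primitive lattice vectors in a measurable set is its volume divided by $\zeta(k)$.

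**Lemma 3.** Let $\mathbf z$ be uniform on a compact $\Omega\subset\mathcal Z$ of positive volume.

(a) For each $\varepsilon>0$ there is $\kappa>0$ such that $\Pr\{\lambda_1(\Lambda_{\mathbf z})<\kappa\}\le\varepsilon$ for all large $N$.

(b) As $N\to\infty$, the law of $(\mathbf z,\Lambda_{\mathbf z})$ converges to the product of the uniform law and $\mu$.

*Proof.* Introduce coordinates $q_2,\dots,q_k$ by
$$z_i=q_i\prod_{1\le j<i}\omega_j(z_j).$$
This triangular substitution is a diffeomorphism from an open set onto $\mathcal Z$, and each $z_i$ is a polynomial in $\mathbf q$. For $i>j$, the numerator of $L_{ij}=\omega_j(z_i)/\omega_j(z_j)$ contains the factor $z_i$, which is a polynomial multiple of the denominator. So $L$, $L^{-1}$ and $A_{\mathbf z}$ are polynomial in $\mathbf q$, with degrees independent of $N$.

First let $\mathbf q$ be uniform on a closed ball in this open set. Lemma 2, with $V=\bigwedge^r\mathbb R^k$, verifies the hypothesis of (F1) for large $N$. Covering $\Omega$ by the images of finitely many balls gives (a). By Mahler's compactness criterion, (F1) also shows that the laws of $\Lambda_{\mathbf z}$ are tight.

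Consider a subsequential limit of these laws. Replace $z_k$ by $z_k+c\delta^{e_k}$, with $c$ fixed. In $\mathbf b=A_{\mathbf z}\mathbf t$ this changes only the last coordinate,
$$b_k=\delta^{-e_k}\Big(t_k/N-\sum_{l<k}\delta^{e_l}b_l\,\phi_l(z_k)\Big),$$
and the change is $-cb_1+\sum_{2\le l<k}O(\delta)b_l$. The shift alters the law of $\mathbf z$ by $o(1)$ in total variation. The limit is therefore invariant under the shears $b_k\mapsto b_k-cb_1$.

If the limit is not $\mu$, take $v^*$ and $v_n$ from (F2). Write $v_n=v^0+v_n'$, where $v^0$ is fixed by $SL_k(\mathbb R)$ and $v_n'$ lies in the invariant complement of the fixed vectors. The component $v^0$ does not depend on $n$. Lemma 2 gives $v_n'\to0$. Since the orbit is closed, it contains $v^0$, so $v^*$ is fixed. This is a contradiction.

The limit is thus $\mu$ for every ball. Indicators of balls span a dense subspace of $L^1$, so (b) follows. ∎

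### B. Any Coherence Time ($\tau\ge2M$) and Any Clock Drift ($\gamma>1$)

For the converse we need a large supply of clocks. Fix $T_0=T_1\min\{\sqrt\gamma,2\}$.

**Lemma 4.** There is a constant $c>0$ with the following property. For every input $\mathbf t$ there are functions $f_1,\dots,f_k$ with
$$f_i(t_j)=0\quad(0\le j<i),\qquad f_i(t_i)=\tau^{-e_i}\prod_{l=1}^{e_i+1}(t_i-t_{i-l}).$$
Whenever all $|a_i|\le c$, the function $T_0\big(u+\sum_ia_if_i(u)\big)$ is an allowed clock $TF(u)$, with derivative at most $2T_0$.

*Proof.* Put $n=e_i+1$ and $Q(u)=\prod_{l=1}^n(u-t_{i-l})$. If $i\le m+1$, take $f_i=\tau^{1-n}Q$. Otherwise $n=m+1$, and we take
$$f_i(u)=\tau^{1-n}Q(u)\,\nu\big((u-t_{i-n})/h\big),\qquad h=t_i-t_{i-n}.$$
Here $\nu$ is a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

For $j\le n$, we have $Q^{(j)}=O(M^{n-j})$ on $[0,M]$ and $Q^{(j)}=O(h^{n-j})$ on $[t_{i-n},t_i]$. Since $h\le M\le\tau$, Leibniz's rule gives $f_i^{(j)}=O(\tau^{1-j})$ for $1\le j\le m+1$ in both cases. Take $T=T_0(1+\sum_ia_if_i'(0))$ and $c$ small. ∎

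The code is constructed greedily on an initial part of the frame:

1. Set $M_0=\min\{M,\lfloor\tau^{E/(k+E)}\rfloor\}$, and list the inputs with $t_k\le M_0$ in any order.
2. Go through the list, keeping each input that is distinguishable from all those already kept.

**Theorem 1.** For fixed $k\ge2$, $m\ge1$ and $1<\gamma\le\infty$, and all $M\ge k$ and $\tau\ge2M$,
$$R^*=k\log\min\{M,\ \tau^{E/(k+E)}\}+O(1).$$
Once $M_0$ exceeds a constant, the greedy code attains this rate for every order of the list.

Thus the variation of the clock imposes a maximal useful frame length. Up to that length it costs a bounded number of bits, and all later bins together add a bounded number of bits. The proof uses only part (a) of Lemma 3, so it does not depend on (F2).

*Proof of Theorem 1. Achievability.* If $M_0$ is bounded, one codeword suffices. Otherwise fix a closed cube $\Omega\subset\mathcal Z$, and let $Z$ be the maximum of $z_k$ on it.

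By Lemma 3(a), for large $N$, at least half of $\Omega$ has $\lambda_1(\Lambda_{\mathbf z})\ge\kappa$ for a constant $\kappa>0$. By Minkowski's second theorem, these lattices have bounded covering radius. Each of them therefore has a point $A_{\mathbf z}\mathbf t$ in $[1,K]\times[-K,K]^{k-1}$, where $K$ does not depend on $N$.

Choose $N=M_0/(2KZ)$. By (3) and (4), $\mathbf t$ is an input with $t_k\le M_0$ and $\|\sigma_{\mathbf z}(\mathbf t)\|_\infty\le K$. The greedy code $\mathcal C$ contains a word $\mathbf s$ that equals $\mathbf t$ or is indistinguishable from it. Since $N/\delta=N^{1+k/E}\le\tau$, Lemma 1(a) gives $\sigma_{\mathbf z}(\mathbf s)=O(1)$.

So for a fixed box $J$, the sets $\{\mathbf z\in\Omega:\sigma_{\mathbf z}(\mathbf s)\in J\}$ with $\mathbf s\in\mathcal C$ cover half of $\Omega$. Each has volume $O(N^{-k})$ by Lemma 1(c). Hence $|\mathcal C|$ is at least a constant times $M_0^k$.

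*Converse.* Every code has at most $M^k$ words, so it remains to prove the bound in terms of $\tau$. In Lemma 4, the output is a triangular affine function of $(a_1,\dots,a_k)$. The resulting outputs of $\mathbf t$ fill a set of volume
$$(2cT_0)^k\,\tau^{-E}\,\Pi(\mathbf t),\qquad \Pi(\mathbf t)=\prod_{1\le i-j\le m+1}(t_i-t_j).$$
The product runs over $0\le j<i\le k$ and has $k+E$ factors.

The factors with $i-j=\ell$ are the sums over the $k-\ell+1$ windows of $\ell$ consecutive runs. Any $w\ge1$ windows cover at least $w+\ell-1$ runs. Consequently, for $r\le k-\ell+1$, any $r$ runs meet at least $r$ windows. The $r$-th largest window sum is therefore at least the $r$-th largest run.

Let $\bar x$ be the geometric mean of the runs. The product of these window sums is then at least $\bar x^{\,k-\ell+1}$. For $\ell=2$ it is at least $\bar x^{\,k}/x_{\min}$. Hence
$$\Pi(\mathbf t)\ge\bar x^{\,k+E}\cdot\bar x/x_{\min}.\tag{6}$$

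Divide the codewords into classes according to the integers $n_i$ with $2^{n_i}\le x_i<2^{n_i+1}$. Put $S=\sum_in_i$ and $D=S-k\min_in_i$. A class contains at most $2^S$ inputs. The output sets of its codewords are disjoint. They lie in a region of volume $O(T_0^k2^S)$, because the $i$-th output run is at most $2T_0x_i$. By (6), the class contains
$$O\big(\min\{2^S,\ \tau^E\,2^{-(ES+D)/k}\}\big)$$
codewords.

For fixed $D$, summing the two geometric series over $S$ gives $O(\tau^{kE/(k+E)}2^{-D/(k+E)})$. At most $(D+1)^k$ classes share a pair $(S,D)$. The sum over $D$ converges, so $|\mathcal C|=O(\tau^{kE/(k+E)})$. ∎

### C. Long Coherence Time and Unbounded Clock Drift ($\gamma=\infty$)

Constant clocks are admissible, so $R^*\le\log|\mathcal P|$ when $\gamma=\infty$. We now determine when the gap vanishes.

**Theorem 2.** Fix $k\ge2$ and $m\ge1$, let $\gamma=\infty$, and let $M\to\infty$ with $\tau\ge2M$.

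(a) If $\tau/M^{1+k/E}\to\infty$, then all but $o(M^k)$ words of $\mathcal P$ are distinguishable from every other word of $\mathcal P$. Consequently
$$R^*=\log\binom Mk-\log\zeta(k)+o(1).$$

(b) If $k\ge3$ and $\tau=O(M^{1+k/E})$, then $\liminf\,(\log|\mathcal P|-R^*)>0$.

The proof of (a) does not count the indistinguishable pairs. It counts the words that arise from lattices without short vectors, and finds that these already account for almost all of $\mathcal P$.

*Proof of Theorem 2.* Take $N=M$, and fix a compact $\Omega\subset\mathcal Z$ of positive volume. For fixed $0<\varepsilon<\frac12$ and $0<\theta\le1$, define the open set
$$\mathcal B_{\mathbf z}(\varepsilon,\theta)=\big\{b_1(1,\sigma):\ \varepsilon<b_1z_k<1-\varepsilon,\ \ \sigma\in(0,\theta)^{k-1}\big\}.$$
By (3) and (4), for large $M$ every primitive vector of $\Lambda_{\mathbf z}$ in this set is $A_{\mathbf z}\mathbf t$ for some $\mathbf t\in\mathcal P$.

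(a) Call a word of $\mathcal P$ *isolated* if it is distinguishable from all the others, and let $n_M$ be the number of isolated words. Fix $\kappa>0$. Suppose that $\mathbf t\in\mathcal P$, that $A_{\mathbf z}\mathbf t\in\mathcal B_{\mathbf z}(\varepsilon,1)$, and that $\lambda_1(\Lambda_{\mathbf z})>\kappa$. We claim that $\mathbf t$ is isolated when $M$ is large.

Otherwise, let $\mathbf s\in\mathcal P$ be a different word indistinguishable from $\mathbf t$. The vectors $A_{\mathbf z}\mathbf s$ and $A_{\mathbf z}\mathbf t$ are linearly independent. By (4) and Lemma 1(a), they span a parallelogram of area $O(\eta)$, where $\eta=M^{1+k/E}/\tau\to0$. Minkowski's theorem in their plane gives $\lambda_1=O(\sqrt\eta)$, a contradiction.

Let $h_\kappa(\mathbf z,\Lambda)$ be the number of primitive vectors of $\Lambda$ in $\mathcal B_{\mathbf z}(\varepsilon,1)$ if $\lambda_1(\Lambda)>\kappa$, and zero otherwise. The claim and Lemma 1(c) give
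$$\int_\Omega h_\kappa(\mathbf z,\Lambda_{\mathbf z})\,d\mathbf z\le(1+o(1))\,n_M\,M^{-k}.$$
The function $h_\kappa$ is nonnegative and lower semicontinuous. Apply Lemma 3(b), then let $\kappa\to0$ and apply (F3). This yields
$$\liminf\frac{n_M}{M^k}\ \ge\ \frac{(1-\varepsilon)^k-\varepsilon^k}{\zeta(k)}\int_\Omega\frac{d\mathbf z}{k\,z_k^k}.$$
Over all of $\mathcal Z$, the last integral is the volume $1/k!$ of the simplex $\{0<t_1<\dots<t_k<1\}$. Let $\varepsilon\to0$ and let $\Omega$ exhaust $\mathcal Z$. We obtain $n_M\ge(1-o(1))|\mathcal P|$.

(b) We may assume that an optimal code $\mathcal C$ lies in $\mathcal P$. Indeed, if $F$ is admissible and $d\ge1$, then $u\mapsto dF(u/d)$ is admissible. So every output of $\mathbf t/\gcd(\mathbf t)$ is proportional to an output of $\mathbf t$. Dividing each codeword by its gcd therefore keeps the words distinct and distinguishable.

Inputs arising from $\mathcal B_{\mathbf z}(\frac14,1)$ have $t_1\ge M/(4z_k)$, so Lemma 1(b) supplies a constant $\theta$ for them. Since $k\ge3$, any two independent vectors of $\mathcal B_{\mathbf z}(\frac14,\theta)$ extend to a basis of determinant one. The pairs $(\mathbf z,\Lambda)$ for which $\Lambda$ has two primitive vectors in $\mathcal B_{\mathbf z}(\frac14,\theta)$ thus form an open set with nonempty fibers. This set has positive measure.

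By Lemma 3(b), $\Lambda_{\mathbf z}$ has two such vectors for a set of $\mathbf z$ whose volume is bounded below. The two corresponding words of $\mathcal P$ can both produce the ratios $\mathbf z$, so one of them is missing from $\mathcal C$. By Lemma 1(c), each missing word accounts for volume $O(M^{-k})$. Hence $|\mathcal P\setminus\mathcal C|$ is at least a constant times $M^k$. ∎

### D. Causal Decoding

Call a code *causal* if, for each $i$, the arrival times $y_1,\dots,y_i$ determine $t_1,\dots,t_i$. This covers any receiver that estimates the clock from a preamble and from past decisions, and then decides each pulse as it arrives.

**Theorem 3.** Under the assumptions of Theorem 1, put
$$R_0=\sum_{i=2}^k\log\min\{M,\ \tau^{e_i/(e_i+1)}\}.$$
The largest rate of a causal code is $R_0+O(1)$ if $\gamma=\infty$. For finite $\gamma$ it lies between $R_0-O(1)$ and $R_0+\log\log M+O(1)$.

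For $m\ge k-1$ and $\tau$ of order $M$, the $i$-th pulse loses a fraction $1/i$ of its information. Thus $R_0=(k-H_k)\log M+O(1)$.

*Proof.* Consider two codewords that agree before position $i$ and have $i$-th runs $x<x'$. Apply Lemma 4 to the first, with only $a_i$ nonzero. This moves its $i$-th pulse by any amount up to $cx^{e_i+1}\tau^{-e_i}$ and leaves the earlier pulses in place. Comparing with the second word under the constant clock $T_0$, causality requires
$$x'-x>cx^{e_i+1}\tau^{-e_i}.$$
A given prefix therefore has $O(\min\{2^n,(\tau/2^n)^{e_i}\})$ possible next runs in $[2^n,2^{n+1})$. Summing over $2^n\le M$ gives $O(\min\{M,\tau^{e_i/(e_i+1)}\})$ choices for $i\ge2$, and $O(\log M)$ for $i=1$. If $\gamma=\infty$ there is only one choice for $i=1$. Multiplying gives the upper bounds.

For achievability, we may assume that $M$ is large. Take $t_1=1$, and for $i\ge2$ allow
$$1\le x_i\le n_i=\big\lfloor c'\min\{M,\tau^{e_i/(e_i+1)}\}\big\rfloor,$$
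where $c'$ is a small constant. The $n_i$ are nondecreasing, so $t_i\le kn_i\le M$.

Suppose two such words $\mathbf t,\mathbf s$ first differ at position $i$, yet $\lambda F(t_j)=G(s_j)$ for all $j\le i$. The case $j=1$ gives $\frac13\le\lambda\le3$, so $\psi=G^{-1}\circ(\lambda F)$ is $\tau^{-1}$-regular on $[0,t_i]$. The function $\psi(u)-u$ vanishes at the $i\ge e_i+1$ points $t_0,\dots,t_{i-1}$. The interpolation error formula gives
$$|s_i-t_i|=|\psi(t_i)-t_i|=O\big(\tau^{-e_i}t_i^{e_i+1}\big).$$
This is less than one for small $c'$, a contradiction. ∎

## IV. Numerical Results

The table gives the coefficient of $\log M$ in the rate when $\tau$ is of order $M$ and $m\ge k-1$.

| $k$ | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Capacity, $k(k-1)/(k+1)$ | 0.67 | 1.50 | 2.40 | 6.22 | 14.12 |
| Causal codes, $k-H_k$ | 0.50 | 1.17 | 1.92 | 5.28 | 12.62 |
| Jitter codes, at most $k(k-1)/(2k-1)$ | 0.67 | 1.20 | 1.71 | 3.73 | 7.74 |

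The last row bounds what the jitter model of [1], [2] can offer, even with a shortened frame. A code that uses the first $n$ bins and tolerates drift together with arbitrary jitter in $[1-n/\tau,1+n/\tau]$ is zero-error for $m=1$. Theorem 1 with $E=k-1$ therefore limits its size.

For $k=2$ there is an explicit condition. By (1), linear interpolation gives $|F(t_1)-\frac{t_1}{t_2}F(t_2)|\le t_2^2/(8\tau)$, and $F(t_2)\ge t_2(1-t_2/(2\tau))$. Hence
$$\left|\frac{y_1}{y_2}-\frac{t_1}{t_2}\right|\le\frac{M}{8\tau-4M}.$$
Distinct fractions with denominators at most $M$ differ by at least $1/(M(M-1))$. So for $M\ge3$ and $\tau\ge M^3/4$, the whole ratio code is zero-error. This shows that the restriction $k\ge3$ in Theorem 2(b) is needed.

For the frame length $M=65$ considered in [1], the rate of 10.35 bits is retained whenever $\tau\ge68{,}657$ bins, about 0.34 ms at 5 ns per bin. Using only the first 32 bins gives 8.34 bits for $\tau\ge8192$.

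## V. Conclusion

For a fixed number of pulses, we found the zero-error capacity under a smoothly varying clock to within a constant. Drift costs a bounded number of bits exactly when the coherence time is at least of order $M^{1+k/E}$. For sufficiently smooth clocks that vary on the scale of the frame, joint decoding loses the information of fewer than two pulses, while causal decoding loses that of $H_k$.

We have not estimated how the constants grow with $k$, and the greedy code has no evident efficient encoder. Explicit codes, and channels that combine smooth variation with fast jitter, are natural next problems.
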